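# Unary predicate symbols do not suffice for length-bounded elementary formal systems without auxiliary symbols

Claude

*Autonomous unpublished manuscript*

**Abstract**

A length-bounded elementary formal system (EFS for short) with one unary predicate symbol can define any context-sensitive language if auxiliary symbols are allowed. We show that arity matters when they are not. Over every alphabet with at least two symbols, we give an explicit language that is decidable in logarithmic space, contains a constant fraction of the long words, and is definable by a length-bounded EFS of arity two. Any sublanguage defined over the same alphabet by a length-bounded EFS with only unary predicate symbols contains an $O(n^{-1/4})$ fraction of the words of length $n$. This bound is optimal up to the value of the exponent. It follows that the languages of such EFS's are closed under neither intersection nor complementation, and that an inference machine using them as hypotheses cannot learn our language, however many unary predicate symbols it invents.

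## 1. Introduction

An inductive inference machine can learn only what its hypotheses can express. Arikawa, Shinohara and Yamamoto [1] proposed Smullyan's EFS [9] as a common form of hypotheses for language learning. Their length-bounded EFS's have a decidable membership problem and a locally finite and complete refinement operator. The inference procedure works over a fixed alphabet and a fixed set of predicate symbols, so we should know how these choices limit it.

Two representations of the context-sensitive languages are given in [1]. Theorem 4.2(2) there adds auxiliary symbols to the alphabet, and this can be done with a single unary predicate symbol. Theorem 4.3 keeps the alphabet but uses a binary predicate symbol. We ask whether, over a fixed alphabet, a second argument ever defines a new language. Call an EFS *monadic* if all its predicate symbols are unary. Monadic length-bounded EFS's include the simple, regular and one-sided linear EFS's of [1]. Without auxiliary symbols they define all context-free languages and some PSPACE-complete ones.

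The closest earlier results concern machines. Hemaspaandra, Mukherji and Tantau [7] studied *overhead-free* machines, that is, linear bounded automata which write only input symbols. As they point out, the hierarchy theorems of Feldman and Owings [6] and Seiferas [8] imply that these machines miss some context-sensitive languages. Such theorems rest on simulating the weaker device by the stronger one. That method does not seem to apply here, because one monadic clause may cut a word at any fixed number of places, compare and permute the pieces, and distribute them among several subgoals. Fazekas and Seki [5] proved an explicit lower bound for a restricted kind of tag system without auxiliary symbols. Their witness, the set of palindromes, is context-free and hence definable by a monadic length-bounded EFS.

In this paper we separate arity one from arity two by a direct counting argument. To our knowledge, no such separation was known for length-bounded EFS's. A monadic EFS has only a constant number of atoms for each input word, so the proofs of different words must soon meet. We construct a language for which they can rarely meet without also proving a word outside the language. Comparing the number of configurations with the number of initial tapes is an idea from catalytic and in-place computation [2, 4]. The work here is to make it yield an unconditional bound for a language in the presence of nondeterminism, repeated variables and branching.

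Section 2 gives the definitions. In Section 3 we introduce the language, and in Section 4 we prove the lower bound. In Section 5 we show that binary predicate symbols, or one auxiliary symbol, suffice to define the language, and that the lower bound has the right form. Section 6 gives the consequences for closure properties and inductive inference.

## 2. Preliminaries

Throughout, $\Sigma=\{0,\ldots,k-1\}$ with a fixed $k\ge2$, and we identify $\Sigma$ with the ring $\mathbb Z_k$.

We follow the terminology of [1]. A *term* is a nonempty word of symbols and variables, and substitutions replace variables by terms. An EFS $S=(\Sigma,\Pi,\Gamma)$ has a finite set $\Pi$ of predicate symbols and a finite set $\Gamma$ of definite clauses, called *axioms*. A ground atom is *provable* if it is the root of a finite proof tree built from ground instances of axioms. For a unary $p\in\Pi$, $L(S,p)$ is the set of $w\in\Sigma^+$ such that $p(w)$ is provable. We write $|A|$ for the total length of the arguments of an atom $A$, and $o(x,A)$ for the number of occurrences of a variable $x$ in $A$.

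**Definition.** An EFS is *length-bounded* if $|A\theta|\ge|B_1\theta|+\cdots+|B_m\theta|$ for every axiom $A\leftarrow B_1,\ldots,B_m$ and every substitution $\theta$. We denote by $\mathrm{LB}_r(\Sigma)$ the class of languages $L(S,p)$ where $S$ is a length-bounded EFS with alphabet exactly $\Sigma$ and with all arities at most $r$.

**Lemma 2.1** ([1, Lemma 2.1]). *Every axiom $A\leftarrow B_1,\ldots,B_m$ of a length-bounded EFS satisfies $|A|\ge\sum_i|B_i|$, and $o(x,A)\ge\sum_i o(x,B_i)$ for each variable $x$. Conversely, these conditions imply length-boundedness.*

**Example 2.1.** Take a noncontracting grammar with start symbol $Z$. Use the axiom $p(Z)\leftarrow$ and, for each production $\alpha\to\beta$, the axiom $p(x\beta y)\leftarrow p(x\alpha y)$ together with its versions omitting $x$, $y$ or both. This length-bounded EFS defines the set of sentential forms. Thus one unary predicate symbol suffices when nonterminals are admitted as auxiliary symbols.

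If the grammar has $m$ symbols, we may code the $i$th by $110^i10^{m+1-i}$. The coded axioms define exactly the coded sentential forms. Since some context-sensitive languages are PSPACE-complete, $\mathrm{LB}_1(\Sigma)$ contains PSPACE-complete languages.

## 3. The separating language

### 3.1. A quadratic form

Let $P_r$ be the $r$th prime. For a given length $n$, put $s=\lfloor n^{1/3}\rfloor$. For integers $i\ge1$ and $j$, put
$$c(i,j)=\#\{\,r \mid 1\le r\le\min(i,s),\ P_r\text{ divides }i+j\,\}.$$

**Definition.** For $w=w_1\cdots w_n\in\Sigma^n$, let
$$Q(w)=\sum_{1\le i<j\le n}c(i,j)\,w_iw_j\ \in\mathbb Z_k,$$
and let $L_Q=\{w\in\Sigma^+\mid Q(w)=0\}$.

Clearly $Q$ is computable in logarithmic space.

**Lemma 3.1.** *Let $m\ge0$ and $n\ge3(m+1)$. At least a fraction $k^{-2}$ of the words of length $n$ that begin with $0^m$ belong to $L_Q$.*

**Proof.** Put $i=m+1$ and choose $j$ with $i<j\le3i$ such that $i+j$ is a power of two. Then $c(i,j)=1$. The coefficient of $w_i$ in $Q(w)$ is a linear form in the other symbols, and it equals $1$ for exactly one value of $w_j$. For that value, exactly one value of $w_i$ gives $Q(w)=0$. $\square$

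In the rest of this section and in Section 4, $n$ is larger than a constant depending only on $k$. We put
$$d=\lceil n^{0.25}\rceil,\quad e=\lceil n^{0.27}\rceil,\quad t=\lceil n^{0.3}\rceil,\quad \ell=\lceil n^{0.7}\rceil,\quad h=n-\ell,\quad b=\lfloor n/4\rfloor .$$
Chebyshev's estimate $P_s=O(s\log s)$ gives $P_1+\cdots+P_s\le\ell-t$.

**Lemma 3.2.** *Suppose that at least one and at most $2t$ of $\Delta_1,\ldots,\Delta_{2n}\in\mathbb Z_k$ are nonzero. Then the function $F(j)=\sum_i\Delta_i\,c(i,j)$ from $\mathbb Z$ to $\mathbb Z_k$ takes a nonzero value on every set of $\ell-t$ consecutive integers.*

**Proof.** We have $F=f_1+\cdots+f_s$, where $f_r(j)$ is the sum of the $\Delta_i$ such that $i\ge r$ and $P_r$ divides $i+j$. The function $f_r$ has period $P_r$. Hence $F$ satisfies the linear recurrence with characteristic polynomial $\prod_{r\le s}(X^{P_r}-1)$. This polynomial has degree at most $\ell-t$, and its leading and constant coefficients are $\pm1$.

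If $F$ vanishes on $\ell-t$ consecutive integers, it therefore vanishes everywhere. Each $f_r$ then has the coprime periods $P_r$ and $\prod_{r'\ne r}P_{r'}$, and so is constant.

We show that some $f_r$ is not constant. Let $m$ be the largest index with $\Delta_m\ne0$. If $m\le s$, then $f_m$ takes both values $\Delta_m$ and $0$. Suppose $m>s$. Each difference $m-i$ with $i<m$ and $\Delta_i\neq0$ has at most $\log_2(2n)$ prime divisors. Since $s>2t+2t\log_2(2n)$, there is $r\le s$ such that $P_r>2t$ and $P_r$ divides none of these differences. Then $f_r(-m)=\Delta_m\ne0$, while $f_r$ vanishes on some residue class because $P_r>2t$. $\square$

### 3.2. Frames and signatures

**Definition.** A *frame* is a pair $(u,v)$ of words with $|uv|=h$ and $|u|,|v|\ge b$. Its *offset* is $|u|$. In a word $uzv$ with $z\in\Sigma^\ell$, the positions occupied by $z$ form the *window*.

The number of possible offsets is $N=h-2b+1\ge n/3$. Every position $j$ in the window exceeds $s$. So for every position $i\ne j$, on either side of $j$, the coefficient of $w_iw_j$ in $Q$ is $c(i,j)$. For a frame of offset $a$ we can write
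$$Q(uzv)=\sum_{1\le i<j\le\ell}c(a+i,a+j)\,z_iz_j+\lambda_a(uv)\cdot z+Q(u0^\ell v).$$
Here $\lambda_a:\mathbb Z_k^h\to\mathbb Z_k^\ell$ is linear. Its $j$th component is $\sum_i c(i,a+j)w_i$, where $w=uzv$ and $i$ ranges over the positions outside the window.

**Definition.** The *signature* of a frame $(u,v)$ of offset $a$ is $(a,\lambda_a(uv))$.

Let $\omega$ be a primitive complex $k$th root of unity, and let $\mathbb E$ denote the uniform average.

**Lemma 3.3.** (1) *If $y\in\mathbb Z_k^h$ has at least one and at most $t$ nonzero entries, then $\lambda_a(y)\ne0$.*

(2) *For every frame $(u,v)$, the function $z\mapsto Q(uzv)$ is not constant on $\Sigma^\ell$.*

(3) *If frames $(u,v)$ and $(u',v')$ have different signatures, then*
$$\bigl|\mathbb E_z\,\omega^{Q(uzv)-Q(u'zv')}\bigr|\le k^{-t/2}.$$

**Proof.** Part (1) is immediate from Lemma 3.2. The same lemma shows that $c(a+1,a+j)\ne0$ in $\mathbb Z_k$ for some $j$ with $2\le j\le\ell$. So the multilinear polynomial $Q(uzv)$ contains the monomial $z_1z_j$, which gives (2).

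For (3), let the offsets be $a$ and $a'$. If $a=a'$, the exponent is an affine function of $z$ with nonzero linear part, and the average is $0$. Suppose $a\ne a'$, and write $z=yz'$ with $|y|=t$. The exponent has the form $f(y)+f'(z')+H(y)\cdot z'$. The component of $H(y)$ that multiplies $z_j$, for $t<j\le\ell$, is
$$\sum_{i\le t}y_i\bigl(c(2a+i,j)-c(2a'+i,j)\bigr),$$
because $c(a+i,a+j)=c(2a+i,j)$, and likewise for $a'$.

This is the function $F(j)$ of Lemma 3.2, where $\Delta$ is the difference of two copies of $y$ shifted by $2a$ and $2a'$. If $y\ne0$, the leftmost nonzero entry of the two copies does not cancel, so $H(y)\ne0$. Thus the linear map $H$ is injective. By the Cauchy–Schwarz inequality and the orthogonality of characters, the squared modulus of the average is at most
$$\mathbb E_{z'}\bigl|\mathbb E_y\,\omega^{f(y)+H(y)\cdot z'}\bigr|^2=k^{-t}.\qquad\square$$

The next proof is the usual second-moment argument for Lindsey's lemma (see [3]).

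**Lemma 3.4.** *Let $T\subseteq\Sigma^\ell$ with $|T|\ge2k^{\ell-t/2}$. Let $(u_1,v_1),\ldots,(u_m,v_m)$ be frames with distinct signatures such that each function $z\mapsto Q(u_izv_i)$ is constant on $T$. Then $m|T|\le2k^\ell$.*

**Proof.** Put $\rho=|T|/k^\ell$. Multiply $\omega^{Q(u_izv_i)}$ by a root of unity to obtain a function $\varphi_i(z)$ equal to $1$ on $T$. By Lemma 3.3(3),
$$m^2\rho\le\mathbb E_z\Bigl|\sum_i\varphi_i(z)\Bigr|^2\le m+m^2k^{-t/2}\le m+m^2\rho/2 .$$
Hence $m\rho\le2$. $\square$

## 4. The lower bound for monadic EFS

In this section we prove the following theorem.

**Theorem 4.1.** *There is $n_0$, depending only on $k$, such that the following holds for all $n\ge n_0$. Let $S$ be a monadic length-bounded EFS over $\Sigma$ with $K$ predicate symbols, in which the head of every axiom has length at most $n^{1/100}$. Put $W=L(S,p)\cap\Sigma^n$. Suppose that, for $w\in W$, the value $Q(w)$ is determined by the first $\lfloor n/4\rfloor$ and the last $\lfloor n/4\rfloor$ symbols of $w$. Then*
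$$|W|\le25K\,n^{-1/4}k^n .$$

A fixed EFS satisfies the condition on heads for all large $n$. The condition on $Q$ holds whenever $W\subseteq L_Q$.

We fix $S$ and $p$ as in the theorem. We may assume $K\le n$, since otherwise the bound is trivial. Put
$$\mu=\lfloor n^{1/100}\rfloor,\qquad D=\mu d+1,\qquad R=Kn^{3D+1}.$$
The parameters satisfy
$$\log(nR)=o(e),\qquad (D+e)\log n=o(t),\qquad d\mu\ell=o(n).\tag{4.1}$$

### 4.1. Rearranging words

**Definition.** A *recipe* for words of length $m$ is a list of *pieces*. Each piece is a symbol of $\Sigma$ or an interval of $\{1,\ldots,m\}$, and the intervals are pairwise disjoint. For a recipe $g$ and $y\in\Sigma^m$, the word $g(y)$ is obtained by replacing each interval by the corresponding factor of $y$ and concatenating. We write $y\to_i y'$ if $y'=g(y)$ for a recipe $g$ with at most $i$ pieces.

For each $m\le n$ there are at most $(n^2+k+1)^i\le n^{3i}$ recipes with at most $i$ pieces.

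**Lemma 4.1.** (1) *If $y\to_i y'$ and $y'\to_j y''$, then $y\to_{i+j}y''$.*

(2) *If $y\to_D y'$ and $|y'|\ge|y|-e$, then $y'\to_{2D+e}y$.*

**Proof.** (1) Subdivide the intervals of the second recipe at the boundaries between pieces of the first. Each boundary splits at most one interval.

(2) The intervals of the recipe cover at least $|y'|-D\ge|y|-e-D$ positions of $y$. Copy these intervals back from $y'$, and supply the other positions as single symbols. $\square$

### 4.2. Contexts

**Definition.** A *context* is a triple $C=(q,\alpha,\beta)$ with $q\in\Pi$, $\alpha,\beta\in\Sigma^*$ and $|\alpha\beta|\le h$. We put
$$T(C)=\{z\in\Sigma^\ell\mid q(\alpha z\beta)\text{ is provable}\}.$$
The context is *short* if $|\alpha\beta|<h-e$, and *thin* if $|T(C)|<k^\ell/(nR)$. It is *accessible* from a frame $(u,v)$ if $uv\to_D\alpha\beta$ and $T(C)\subseteq T(p,u,v)$.

A context accessible from a given frame is determined by $q$, $|\alpha|$ and a recipe. So at most $R$ contexts are accessible from each frame.

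If $C$ is accessible from $(u,v)$, then $Q(uzv)$ is constant on $T(C)$, by the assumption on $W$. If $C$ is not thin, then $T(C)$ is large enough for Lemma 3.4, by (4.1). Hence, if $C$ is not thin and is accessible from $m$ frames with distinct signatures, then
$$m\,|T(C)|\le2k^\ell,\quad\text{and in particular}\quad m\le2nR.\tag{4.2}$$

**Definition.** A *sample* is a triple $(u,z,v)$ where $(u,v)$ is a frame and $z\in\Sigma^\ell$. It is *exceptional* if one of the following holds.

- (E1) $z\in T(C)$ for a thin context $C$ accessible from $(u,v)$.
- (E2) $z$ is a factor of $\alpha$ or of $\beta$ for a context $(q,\alpha,\beta)$ accessible from $(u,v)$.
- (E3) Some context accessible from $(u,v)$ is short but not thin.
- (E4) Some frame $(u',v')\ne(u,v)$ has the same signature as $(u,v)$ and satisfies $uv\to_{3D+e}u'v'$.

A sample amounts to a word of length $n$ together with an offset, so there are $Nk^n$ samples.

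**Lemma 4.2.** *At most a fraction $4/n$ of the samples are exceptional.*

**Proof.** We fix the offset $a$ and bound the fraction for each condition by $1/n$, using (4.1).

*Conditions* (E1) *and* (E2). For each frame, (E1) holds for at most $R\cdot k^\ell/(nR)=k^\ell/n$ words $z$. Condition (E2) holds for at most $nR\le k^\ell/n$ words $z$.

*Condition* (E3). Fix $q$, $|\alpha|$ and a recipe $g$ with at most $D$ pieces whose output has length less than $h-e$. There are at most $R$ such choices. Choose a set $J$ of $e$ positions not covered by the intervals of $g$. Divide the words $uv\in\Sigma^h$ into classes of $k^e$ words that agree outside $J$.

All words in a class yield the same context $C$. Their signatures are distinct by Lemma 3.3(1), since $e\le t$. If $C$ is not thin, it is accessible from at most $2nR$ of them, by (4.2). So the fraction of frames satisfying (E3) is at most $2nR^2k^{-e}\le1/n$.

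*Condition* (E4). Fix a recipe $g$ with at most $3D+e$ pieces and with input and output length $h$. We bound the fraction of $y\in\Sigma^h$ such that
$$g(y)\ne y\quad\text{and}\quad\lambda_a(g(y)-y)=0.\tag{4.3}$$
Let $J$ be the set of output positions $i$ that are not copied from input position $i$. If $|J|\le t$, then no $y$ satisfies (4.3), by Lemma 3.3(1).

Otherwise choose $J'\subseteq J$ with $\lfloor t/3\rfloor$ elements such that no output position in $J'$ is copied from an input position in $J'$. A greedy choice works, because each position conflicts with at most two others: its source, and the position to which it is copied.

Let $y\ne y'$ agree outside $J'$. Then $g(y)-g(y')$ has at most $|J'|$ nonzero entries, none of them in $J'$. So $(g(y)-y)-(g(y')-y')$ has at least one and at most $t$ nonzero entries. By Lemma 3.3(1), $y$ and $y'$ cannot both satisfy (4.3). Thus (4.3) holds for at most a fraction $k^{-\lfloor t/3\rfloor}$ of all $y$. Summing over the recipes gives $n^{3(3D+e)}k^{-\lfloor t/3\rfloor}\le1/n$. $\square$

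### 4.3. Following a window through a proof

For each provable ground atom, choose a proof tree of least height. Call the axiom instance at its root the *chosen instance* of the atom.

Let $(u,z,v)$ be a sample with $uzv\in W$. We define its *trace* $C_0,C_1,\ldots$, a sequence of contexts with $z\in T(C_i)$. It begins with $C_0=(p,u,v)$, and it is *complete* if it reaches $C_d$.

Suppose $C_i=(q,\alpha,\beta)$ is defined and $i<d$. Let $(q(\pi)\leftarrow B_1,\ldots,B_m)\theta$ be the chosen instance of $q(\alpha z\beta)$. The occurrences of symbols and variables in $\pi$ divide $\pi\theta=\alpha z\beta$ into at most $\mu$ *segments*. We examine the following cases in order.

(a) If the displayed occurrence of $z$ is not inside one segment, the trace stops. Otherwise it lies in the segment of a variable $x$.

(b) If $x$ occurs more than once in $\pi$, the trace stops.

(c) If $x$ does not occur in the body, the trace stops.

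(d) Otherwise, by Lemma 2.1, $x$ occurs exactly once in the body, say in $q'(\tau)$. Write $\tau\theta=\alpha'z\beta'$, displaying the same occurrence of $z$ within $x\theta$, and put $C'=(q',\alpha',\beta')$. If $C'$ is short, the trace stops. If not, put $C_{i+1}=C'$.

In (d) we have $|\alpha'\beta'|\le|\alpha\beta|$ by length-boundedness, so $C'$ is a context. Also $z\in T(C')$.

**Lemma 4.3.** *The contexts in a trace are distinct. All of them, and every context $C'$ formed in* (d), *are accessible from $(u,v)$.*

**Proof.** The least proof heights of the corresponding atoms strictly decrease, so the contexts are distinct.

In (d), change $\theta$ by replacing the displayed $z$ in $x\theta$ with any $z'\in T(C')$. The variable $x$ occurs once in the head and once in the body. So the head becomes $q(\alpha z'\beta)$, one body atom becomes $q'(\alpha'z'\beta')$, and the other body atoms are unchanged. The whole body is still provable. Hence $T(C')\subseteq T(C_i)$.

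By Lemma 2.1, the variable occurrences in $\tau$ can be matched with distinct occurrences of the same variables in $\pi$. Once $z$ is deleted, their segments are disjoint intervals of $\alpha\beta$, one of them possibly empty. Thus $\alpha\beta\to_\mu\alpha'\beta'$. By induction and Lemma 4.1(1), $T(C')\subseteq T(C_0)$ and $uv\to_{1+\mu(i+1)}\alpha'\beta'$. Finally, $1+\mu(i+1)\le D$. $\square$

**Lemma 4.4.** *Let $\delta=|W|/k^n$. At least $(\delta/2-4/n)Nk^n$ samples are nonexceptional and have complete traces.*

**Proof.** Case (c) never stops a trace. It would give $T(C_i)=\Sigma^\ell$, hence $T(C_0)=\Sigma^\ell$, and $Q(uzv)$ would be constant in $z$, contrary to Lemma 3.3(2).

If the trace stops by (b), another segment of $x$ lies within $\alpha$ or $\beta$, so (E2) holds. If it stops by (d), then (E1) or (E3) holds. Thus the trace of a nonexceptional sample can stop early only by (a).

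Fix $w\in W$ and let the offset vary. We claim that all traces which reach step $i$ arrive at the same ground atom, and that their windows start at different positions in it. This is clear for $i=0$.

Assume it for $i$. The body of the chosen instance has total length at most $n$, so at most one of its atoms has length at least $n-e>n/2$. Every continuing trace enters that atom. Windows in the same variable retain their different relative positions, and windows in different variables lie in disjoint segments. This proves the claim.

At each step there are fewer than $\mu$ boundaries between segments, and each boundary cuts fewer than $\ell$ of the windows. So at most $d\mu\ell\le N/2$ offsets of $w$ have a trace that stops by (a). Sum over $w\in W$ and remove the exceptional samples by Lemma 4.2. $\square$

### 4.4. Counting the contexts

**Proof of Theorem 4.1.** Let $I$ be the number of pairs consisting of a nonexceptional sample with a complete trace and a context in that trace. By Lemmas 4.3 and 4.4,
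$$I\ge d\,(\delta/2-4/n)\,Nk^n .$$

Fix a context $C=(q,\alpha,\beta)$ occurring in such a pair. It is not short, by the definition of a trace. It is not thin, since (E1) fails for the sample.

Let $(u,v)$ and $(u',v')$ be different frames of samples paired with $C$. We have $uv\to_D\alpha\beta$ and $u'v'\to_D\alpha\beta$, with $|\alpha\beta|\ge h-e$. Lemma 4.1 gives $uv\to_{3D+e}u'v'$. Since (E4) fails, the two frames have different signatures. Every sample paired with $C$ has $z\in T(C)$, so by (4.2) at most $2k^\ell$ samples are paired with $C$.

The number of all contexts is $K\sum_{j=0}^h(j+1)k^j\le2Knk^h$. Therefore $I\le4Knk^n$. As $N\ge n/3$, we obtain
$$\delta\le\frac{24K}{d}+\frac8n\le25Kn^{-1/4}.\qquad\square$$

With binary predicate symbols, the position of the comma would multiply the number of contexts by a factor of order $n$, and the last inequality would say nothing. We next show that this extra room can really be used.

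## 5. Upper bounds

We use one-head machines whose tape consists of the $n$ input cells and which write only symbols of $\Sigma$. The tape either lies between two endmarkers, as in the overhead-free machines of [7], or is a circle with no marker.

Both constructions use a *travelling block*, a device taken from [7]. Code a work alphabet, including two end symbols, by binary words of a fixed length $\kappa$. An interval of cells whose contents are no longer needed can then hold a coded work tape with marked ends. Fewer than $\kappa$ cells are left over. They are attached to the block, and their number is kept in the finite control.

While the head stays in or next to the block, the machine knows its alignment with the code and can compute on the work tape. To move the block, it remembers an adjacent symbol, shifts the block over that cell, and writes the symbol in the vacated cell. In this way the block can pass through the remaining input and read it. Moving the block back restores the tape.

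### 5.1. Binary predicate symbols

**Lemma 5.1.** *A deterministic overhead-free machine accepts $L_Q$.*

**Proof.** The machine keeps a sum in $\mathbb Z_k$ in its finite control. At stage $i=1,\ldots,n$ it remembers $w_i$. For each $r\le i$ with $r^3\le n$, it then adds
$$w_i\sum_{j>i,\ P_r\mid i+j}w_j$$
to the sum. The final sum is $Q(w)$.

The test $r^3\le n$ requires counting cells up to $r^3$. The inner sum requires one sweep with a counter modulo $P_r$. Hence stage $i$, including the computation of $P_r$, needs $O(\log(i+1))$ bits of work space, independently of $n$.

At this stage the first $i$ cells are no longer needed. For $i$ above a constant they hold a sufficiently large block, which travels to the right endmarker and back for each sweep. The finitely many earlier stages use the finite control instead. $\square$

**Theorem 5.1.** *$L_Q\in\mathrm{LB}_2(\Sigma)\setminus\mathrm{LB}_1(\Sigma)$. Moreover, $L_Q=L(S',p)\cap\Sigma^+$ for a monadic length-bounded EFS $S'$ with one auxiliary symbol.*

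**Proof.** By Lemma 3.1 with $m=0$ and Theorem 4.1, $L_Q\notin\mathrm{LB}_1(\Sigma)$.

We simulate the machine of Lemma 5.1, separating its writing steps from its moves. The words of $L_Q$ of length at most three are listed as axioms. For longer words, a configuration is represented by $q(0\alpha,\beta0)$. The predicate symbol $q$ records the state and the first three cells, and $\alpha\beta$ is the rest of the tape.

Normally the head scans the first cell of $\beta$, or the right endmarker if $\beta$ is empty. When it scans one of the three recorded cells or the left endmarker, $\alpha$ is empty and $q$ records its position.

The initial configurations are introduced by axioms $p(a_1a_2a_3x)\leftarrow q(0,x0)$. Reading, writing and moving use axioms of the forms
$$q(x,ay)\leftarrow q'(x,a'y),\qquad q(x,ay)\leftarrow q'(xa,y),\qquad q(xa,y)\leftarrow q'(x,ay).$$
The right endmarker is detected by $q(x,0)\leftarrow q'(x,0)$. Steps into, within or out of the recorded part use $q(0,y)\leftarrow q'(0,y)$. Accepting states have the axiom $q(x,y)\leftarrow$. Since variables denote nonempty words, the two outer zeros are never mistaken for tape cells. All these axioms are length-bounded, so $L_Q\in\mathrm{LB}_2(\Sigma)$.

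For $S'$, replace each atom $q(\pi,\tau)$ by $q(\pi\#\tau)$, where $\#$ is a new symbol. The axioms remain length-bounded. In a derivation from $p(w)$ with $w\in\Sigma^+$, every later goal contains exactly one $\#$, so the simulation is unchanged. $\square$

### 5.2. Monadic EFS with a spare prefix

A monadic length-bounded EFS can carry out any logarithmic-space computation once it may overwrite a short prefix.

**Lemma 5.2.** *Let $\Sigma'$ be $\Sigma$ or $\{0\}$. Let $Y$ be a set of pairs $(m,v)$, with $m$ a positive integer and $v\in\Sigma^+$, that is decidable in space $O(\log(m+|v|))$. Then there are a constant $c_0$ and a language $L\in\mathrm{LB}_1(\Sigma)$ such that:*

(1) *every word of $L$ has the form $uv$ with $u\in\Sigma'^+$ and $(|u|,v)\in Y$;*

(2) *every such word with $|u|\ge c_0\log_2|uv|$ belongs to $L$.*

**Proof.** Represent a configuration of a machine with a circular tape by a unary atom. Its predicate symbol is the state, and its argument is the tape read from the head onward. The machine is then simulated by length-bounded axioms of the forms
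$$q(ax)\leftarrow q'(a'x),\qquad q(ax)\leftarrow q'(xa),\qquad q(xa)\leftarrow q'(ax),\qquad q(x)\leftarrow .$$

Let $q_1$ be its initial state. With new predicate symbols $p$ and $q_0$, add the following axioms for all $a,a_1,a_2,a_3\in\Sigma'$:
$$p(a_1a_2a_3x)\leftarrow q_0(1x10),\qquad q_0(1ax)\leftarrow q_0(1x0),\qquad q_0(1x1y)\leftarrow q_1(1x1y).$$
From $p(w)$, the first two axioms lead to $q_0(1v10^{m-2})$, where $w=uv$, $u\in\Sigma'^m$ and $m\ge3$. The third applies exactly when $v$ is nonempty. If the second is used after $v$ is exhausted, the argument lies in $10^*$ from then on, and the third never applies.

Thus the machine is started exactly on the circular tapes $10^{m-2}1v$ arising from these factorizations with $v$ nonempty. Its head is on the $m$th cell.

The machine turns $10^{m-2}1$ into a travelling block and finds $m$ by measuring the block. It keeps the displacement of the block in a counter. Next it finds $|v|$, which is the least $j\ge1$ such that changing the first symbol of $v$ changes the symbol found $j$ places further along the cyclic word $v$. Each trial change is undone.

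The machine can now read $v$ as a two-way input with known ends, and it decides whether $(m,v)\in Y$. It rejects whenever the block is too small. All this needs $O(\log|w|)$ cells, which proves (1) and (2). $\square$

**Theorem 5.2.** *Every sublanguage of $L_Q$ in $\mathrm{LB}_1(\Sigma)$ has $O(n^{-1/4}k^n)$ words of length $n$. There are a constant $c_1$ and such a sublanguage with at least $n^{-c_1}k^n$ words of length $n$ for all large $n$.*

**Proof.** The first statement follows from Theorem 4.1. For the second, apply Lemma 5.2 with $\Sigma'=\{0\}$ and $Y=\{(m,v)\mid Q(0^mv)=0\}$. The resulting language is contained in $L_Q$. For large $n$, it contains every word of $L_Q\cap\Sigma^n$ that begins with $m=\lceil c_0\log_2n\rceil$ zeros. By Lemma 3.1 there are at least $k^{n-m-2}$ such words. $\square$

## 6. Closure properties and inductive inference

**Theorem 6.1.** *$\mathrm{LB}_1(\Sigma)$ is closed under neither intersection nor complementation in $\Sigma^+$.*

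**Proof.** For a word of length $n$, put $b=\lfloor n/4\rfloor$. Let $Q_1$ be the sum of those terms $c(i,j)w_iw_j$ of $Q$ with $i>b$. Let $Q_2$ be the sum of those with $i\le b$ and $j\le n-b$. Then $Q_1$ ignores the first $b$ symbols, $Q_2$ ignores the last $b$ symbols, and $Q-Q_1-Q_2$ depends only on these $2b$ symbols.

For $\nu\in\mathbb Z_k$, apply Lemma 5.2 with $\Sigma'=\Sigma$ to the pairs $(m,v)$ such that $m=\lfloor(m+|v|)/4\rfloor$ and $Q_1(0^mv)=\nu$. We obtain $A_\nu\in\mathrm{LB}_1(\Sigma)$ that agrees with $\{w\mid Q_1(w)=\nu\}$ on all long words. The class $\mathrm{LB}_1(\Sigma)$ is closed under reversal, as we see by reversing every term. So we likewise obtain $B_\nu\in\mathrm{LB}_1(\Sigma)$ that agrees with $\{w\mid Q_2(w)=\nu\}$ on all long words.

For large $n$, the $k^2$ languages $A_\nu\cap B_{\nu'}$ cover $\Sigma^n$, and each satisfies the condition on $Q$ in Theorem 4.1. If all were in $\mathrm{LB}_1(\Sigma)$, they would together contain only $O(n^{-1/4}k^n)$ words of length $n$, a contradiction.

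Finally, the class is closed under union: take a disjoint union of two EFS's and add $p(x)\leftarrow p_1(x)$ and $p(x)\leftarrow p_2(x)$. Closure under complementation would therefore imply closure under intersection. $\square$

The procedure MIEFS of [1] outputs hypotheses that agree with the examples read so far. Let the examples be the atoms $p(w)$, labelled according to membership in $L_Q$. By Theorem 5.1, no inference machine whose hypotheses are monadic length-bounded EFS's over $\Sigma$ identifies this target in the limit. Since Theorem 4.1 concerns a single length, it also shows how such hypotheses must grow.

**Theorem 6.2.** *For all sufficiently large $n$, every monadic length-bounded EFS over $\Sigma$ that agrees with $L_Q$ on the words of length $n$ has at least $n^{1/4}/(25k^2)$ predicate symbols, or has an axiom whose head is longer than $n^{1/100}$.*

**Proof.** If no head is longer than $n^{1/100}$, then Lemma 3.1 and Theorem 4.1 give $k^{-2}\le25Kn^{-1/4}$. $\square$

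## 7. Conclusion

We have shown that, over a fixed alphabet with at least two symbols, binary predicate symbols cannot be eliminated from length-bounded EFS's. Every monadic length-bounded EFS over that alphabet which proves no negative example of $L_Q$ misses almost all of its positive examples. A second argument or one auxiliary symbol removes the obstacle, while further unary predicate symbols do not.

Our counting argument gives no bound for arity two, and we do not know whether $\mathrm{LB}_r(\Sigma)\ne\mathrm{LB}_{r+1}(\Sigma)$ for any $r\ge2$. We have not determined the best exponent in Theorem 5.2, nor treated the one-letter alphabet.
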